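\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Zc}{\mathring{\mathbf{Z}}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pto}{\overset{p}{\to}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Conditional Confidence Intervals for Persistent Autoregressions:\\ Construction and Impossibility}
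\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence interval for a conditional mean should have correct coverage given the observations on which that mean depends. The standard interval loses this property at a unit root. We determine when it can be restored at the parametric rate. The setting is a vector autoregression of fixed order and dimension, with bounded coefficients, started near its level, and driven by i.i.d.\ innovations with an unknown smooth density and bounded fourth moments. Let the roots have modulus at most $1+\kappa_T/T$ and let the drift be at most $\delta_T/\sqrt T$. At confidence levels above one half, intervals that are uniformly asymptotically valid given the terminal state, and have length $O_p(T^{-1/2})$ on the non-explosive driftless models, exist if and only if $\kappa_T$ and $\delta_T$ are bounded. Unit roots may have any multiplicity, frequency and Jordan structure. Our interval is built from a confidence region for the coefficients whose conditional coverage converges to the nominal level. The interval may be conservative near the unit circle, and in stable models it equals the standard interval with probability tending to one.
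\end{abstract}

\section{Introduction}

The conditional mean of an autoregression is a function of the unknown coefficients and of the last observations. A forecaster knows these observations, so the coverage probability that matters is the one computed given them. The same observations also help to estimate the coefficients, and fixing them changes the distribution of the estimator. This difficulty has been studied since \citet{phillips1979}; see also \citet{kabaila1999}. It is usually avoided by supposing that estimation and prediction use independent copies of the process.

\citet{bhs2021} replace that supposition by sample splitting. Under weak dependence, an estimator computed from the early part of the sample is asymptotically independent of the final part, and conditional coverage follows. They identify the exclusion of integrated processes as the more restrictive limitation of their theory, and they suggest that persistent processes have to be treated case by case. The obstacle is real. The terminal value of a random walk determines the numerator of the Dickey--Fuller statistic to first order, so the dependence between the estimator and the conditioning variable does not fade.

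The closest earlier work on the persistent case is \citet{gospodinov2002}. He treats a scalar autoregression whose largest root is local to unity, and approximates quantiles of the conditional forecast distribution by a bootstrap that runs backward in time. \citet{dufour2000} obtain exact Gaussian inference by conditioning on observations spread through the whole sample. A larger literature constructs confidence sets that are uniform in the degree of persistence, but whose coverage is unconditional. It includes \citet{mikusheva2007}, \citet{magdalinos2025} and \citet{andrews2026} for scalar processes, and \citet{holberg2023} for vector processes that are at most integrated of order one and have no seasonal unit roots. Unconditional validity does not imply conditional validity, as Example~\ref{ex:ar} shows. We know of no result that establishes conditional coverage at the parametric rate uniformly over stationary and integrated models, or that says when this is possible.

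This paper settles the question for vector autoregressions of fixed order and dimension, with bounded coefficients, starting values near the level of the process, and i.i.d.\ innovations satisfying moment and smoothness conditions. Consider the models whose roots exceed one in modulus by at most $\kappa_T/T$ and whose drift is at most $\delta_T/\sqrt T$. Theorem~\ref{thm:main} states that, at levels above one half, conditionally valid intervals of root-$T$ length exist exactly when $\kappa_T$ and $\delta_T$ stay bounded. One construction covers stable, mildly integrated and near-integrated roots, cointegration, seasonal roots, and integration of any order that the lag length permits. Conversely, allowing for more explosiveness or more drift makes every conditionally valid interval too long, even on data that are neither explosive nor drifting.

Our test adds to the autoregression a few deterministic regressors that depend on the hypothesized coefficients. Such regressors were used by \citet{kiviet1993} and \citet{kiviet1997} to remove nuisance parameters, and by \citet{andrews2026} to remove the initial condition. Here they also remove the terminal condition. Two things then require proof. The first is that conditional coverage survives non-Gaussian innovations, for every configuration of roots. The second is that the added regressors cannot absorb the signal, whatever the hypothesis. The impossibility result uses the fact, known from the theory of reciprocal processes, that different dynamics can have the same bridges \citep{clark1991,benjamini1997}.

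Section~\ref{sec:setup} introduces the model and the test statistic. Section~\ref{sec:asy} states the existence theorem and constructs the interval. Section~\ref{sec:imp} gives the lower bounds, and Section~\ref{sec:con} concludes. Appendix~\ref{app:A} lists the lemmas and derives the theorems from them. The lemmas are proved in Appendix~\ref{app:B}.

\section{General Setup}\label{sec:setup}

\subsection{The Model and the Prediction Function}

We observe $X_{1-p},\dots,X_T\in\R^d$, where
\begin{equation}\label{eq:model}
X_t=\nu+\Phi_1X_{t-1}+\dots+\Phi_pX_{t-p}+\varepsilon_t=\nu+\theta S_{t-1}+\varepsilon_t,\qquad t=1,\dots,T.
\end{equation}
Here $\theta=(\Phi_1,\dots,\Phi_p)$, and $S_t=(X_t',\dots,X_{t-p+1}')'\in\R^k$ with $k=dp$ is the state. The initial state $S_0$ is non-random, and $d$ and $p$ are fixed. In companion form, $S_t=AS_{t-1}+B(\nu+\varepsilon_t)$ with $A=A_\theta$ and $B=(I_d,0,\dots,0)'$. The \emph{roots} are the eigenvalues of $A$, and $\rho(\theta)$ is their largest modulus. We write $\theta_0$ for the true value when other values are also under discussion. The norm $\|\cdot\|$ is Euclidean for vectors and matrices.

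Fix a unit vector $e\in\R^d$. The object of interest is the conditional mean of $e'X_{T+1}$,
\[
\psi_{T+1}=e'(\nu+\theta S_T).
\]
It depends on the sample through $S_T$ only, so we condition on $S_T$. Fix a constant $M\ge d(d+2)$; the lower bound ensures that Gaussian innovations are admitted.

\begin{assumption}[Innovations]\label{as:inn}
$\varepsilon_t=\Sigma^{1/2}\xi_t$, where the $\xi_t$ are i.i.d.\ with mean zero and identity covariance matrix.
\begin{enumerate}[(a)]
\item (\emph{Moments}) $M^{-1}I\le\Sigma\le MI$ and $\EE\|\xi_t\|^4\le M$.
\item (\emph{Smoothness}) $\xi_t$ has a density $f$ with $\int\big(\sqrt{f(x+h)}-\sqrt{f(x)}\big)^2dx\le M\|h\|^2$ for all $h\in\R^d$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Roots]\label{as:root}
$\theta\in\Theta_T(\kappa)=\{\theta:\|\theta\|\le M,\ \rho(\theta)\le1+\kappa/T\}$.
\end{assumption}

\begin{assumption}[Level and Drift]\label{as:drift}
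$\nu=(I-\Phi_1-\dots-\Phi_p)\mu+\tau$ for some $\mu,\tau\in\R^d$ with $\|\Sigma^{-1/2}\tau\|\le\delta/\sqrt T$ and $\|X_t-\mu\|\le M$ for $1-p\le t\le0$.
\end{assumption}

Assumption~\ref{as:inn}(b) follows from a bound on the Fisher information for location. The Gaussian, Laplace, logistic and Student densities all have finite information. Assumption~\ref{as:root} puts no restriction on the number, the arguments or the Jordan structure of the roots near the unit circle. Assumption~\ref{as:drift} with $\delta=0$ describes an autoregression around an unknown level $\mu$, started near that level.

Let $\cP_T(\kappa)$ be the class of models $(\nu,\theta,\Sigma,f,S_0)$ that satisfy Assumptions~\ref{as:inn} and~\ref{as:root}. Let $\cP_T(\kappa,\delta)$ be the subclass that also satisfies Assumption~\ref{as:drift}. An asymptotic statement holds \emph{uniformly over} $\cP_T$ if it holds along every sequence of models whose $T$th member is in $\cP_T$.

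\begin{definition}[Conditional Validity and Root-$T$ Length]
A sequence of possibly randomized intervals $I_T$ is conditionally valid at level $1-\gamma$ over $\cP_T$ if
\[
\big(1-\gamma-\PP[\psi_{T+1}\in I_T\,|\,S_T]\big)_+\pto0
\]
uniformly over $\cP_T$. It has root-$T$ length over $\cP_T$ if its length satisfies $|I_T|=O_p(T^{-1/2})$ uniformly over $\cP_T$.
\end{definition}

The first requirement is a uniform, one-sided version of the criterion in \citet{bhs2021}. The second is needed to make the problem meaningful, since any interval whose unconditional coverage tends to one is conditionally valid.

\subsection{The Standard Interval}

Let $\hat\theta$ and $\hat\Sigma$ be the slope estimator and the residual covariance matrix, with divisor $T$, from the least squares regression of $X_t$ on a constant and $S_{t-1}$. Put $\hat\sigma^2=e'\hat\Sigma e$, $\bar X=T^{-1}\sum_{t=1}^TX_t$, $\bar S=T^{-1}\sum_{t=1}^TS_{t-1}$ and $\hat H=\sum_{t=1}^T(S_{t-1}-\bar S)(S_{t-1}-\bar S)'$. With $z_\gamma$ the $1-\gamma/2$ standard normal quantile, the standard interval is $I_\gamma^{STA}=[\hat\psi\pm z_\gamma\hat s]$, where
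\[
\hat\psi=e'\bar X+e'\hat\theta(S_T-\bar S),\qquad
\hat s^2=\hat\sigma^2\big\{T^{-1}+(S_T-\bar S)'\hat H^{-1}(S_T-\bar S)\big\}.
\]
The simplest model already shows why intervals of this kind fail at a unit root.

\begin{example}\label{ex:ar}
Let $X_t=\beta X_{t-1}+\varepsilon_t$ with $X_0=0$, estimated without an intercept. The usual interval covers $\beta X_T$ exactly when the $t$-ratio for $\beta$ lies between its critical values. Suppose that $\beta=1$ and $\varepsilon_t\sim N(0,1)$. Then $2\sum X_{t-1}\varepsilon_t=X_T^2-\sum\varepsilon_t^2$. Given $X_T=w\sqrt T$, the $t$-ratio therefore converges in distribution to
\[
\frac{w^2-1}{2\big\{\int_0^1(\mathbb B(s)+sw)^2ds\big\}^{1/2}},
\]
where $\mathbb B$ is a Brownian bridge. The limiting conditional coverage equals one at $|w|=1$ and tends to zero as $|w|\to\infty$. It also tends to zero with Dickey--Fuller critical values, although these give correct unconditional coverage. Estimating from the first $T_E$ observations, with $T_E/T\to1$, leaves the limit unchanged.
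\end{example}

\subsection{Removing the Terminal State}

For a nonzero real polynomial $\pi$ of formal degree $m<T$, meaning that its leading coefficients may vanish, define
\[
V(\pi)=\{v\in\R^T:\ \pi(L)v_t=0\text{ for }m<t\le T\},
\]
where $L$ is the lag operator. This space has dimension $m$. Set
\[
\chi_\theta(z)=\det(I-zA_\theta),\qquad\chi^*_\theta(z)=\det(zI-A_\theta),\qquad\pi_\theta(z)=(1-z)\chi_\theta(z)\chi_\theta^*(z),
\]
with formal degrees $k$, $k$ and $K=2k+1$. The three factors of $\pi_\theta$ account for the intercept, the initial state and the terminal state. Let $\Pi_\theta$ be the orthogonal projection onto $V(\pi_\theta)$ and put $Q_\theta=I-\Pi_\theta$. Let $\Z$ be the $T\times k$ matrix with rows $S_{t-1}'$.

To test a value $\theta$, regress $X_t$ on $S_{t-1}$ and on a basis of $V(\pi_\theta)$. Let $\tilde\theta_\theta$ be the coefficient of $S_{t-1}$ and $\tilde\Sigma_\theta$ the residual covariance matrix, with divisor $T$. The Wald statistic is
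\begin{equation}\label{eq:W}
W(\theta)=\tr\big\{\tilde\Sigma_\theta^{-1}(\tilde\theta_\theta-\theta)\,\Z'Q_\theta\Z\,(\tilde\theta_\theta-\theta)'\big\},
\end{equation}
with $W(\theta)=\infty$ if $\Z'Q_\theta\Z$ or $\tilde\Sigma_\theta$ is singular. Let $q_{T,\gamma}(\theta,\Sigma)$ be the $1-\gamma$ quantile of $W(\theta)$ in the model with coefficients $\theta$, innovations $N(0,\Sigma)$, $\nu=0$ and $S_0=0$. It can be computed by unconditional simulation. Our confidence region is
\begin{equation}\label{eq:C}
\cC_\gamma=\big\{\theta\in\Theta_T(\kappa):\ W(\theta)\le q_{T,\gamma}(\theta,\hat\Sigma)\big\}.
\end{equation}

\section{Asymptotic Results}\label{sec:asy}

We first state the characterization. Its constructive half occupies the rest of this section.

\subsection{Existence of Conditional Intervals}

\begin{theorem}[Existence]\label{thm:main}
Let $0<\gamma<1/2$ and let $\kappa_T,\delta_T\ge0$. The following are equivalent.
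\begin{enumerate}
\item Some sequence of intervals is conditionally valid at level $1-\gamma$ over $\cP_T(\kappa_T,\delta_T)$ and has root-$T$ length over $\cP_T(0,0)$.
\item The sequences $\kappa_T$ and $\delta_T$ are bounded.
\end{enumerate}
In that case the intervals can be chosen to have root-$T$ length over all of $\cP_T(\kappa_T,\delta_T)$.
\end{theorem}

\subsection{The Confidence Region}

The precision with which $\theta$ can be estimated depends on the roots. We measure it by
\[
\|\Delta\|_\theta=\sqrt T\,\big\|\Delta\,G_T(\theta)^{1/2}\big\|,\qquad G_n(\theta)=\sum_{j=0}^{n-1}A_\theta^jBB'(A_\theta')^j.
\]
Up to constants, this is the Fisher information norm of the Gaussian model with $\nu=0$ and $S_0=0$. Its unit ball has radius of order $T^{-1/2}$ for a stable AR(1) and $T^{-1}$ for a random walk.

\begin{theorem}[Conditional Coverage and Size of the Region]\label{thm:region}
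Fix $\kappa\ge0$ and $\gamma\in(0,1)$. Let Assumptions~\ref{as:inn} and~\ref{as:root} hold, with $\nu$ and $S_0$ arbitrary.
\begin{enumerate}
\item (Finite Samples) If $d=1$ and the innovations are Gaussian, then for every $T>K$ the event $\{\theta_0\in\cC_\gamma\}$ is independent of $S_T$ and has probability at least $1-\gamma$.
\item (Coverage) Uniformly over $\cP_T(\kappa)$, $\ \PP[\theta_0\in\cC_\gamma\,|\,S_T]\pto1-\gamma$.
\item (Size) Uniformly over $\cP_T(\kappa)$, $\ \sup_{\theta\in\cC_\gamma}\|\theta-\theta_0\|_{\theta_0}=O_p(1)$, where $\sup\emptyset=0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Example~\ref{ex:ar}} \emph{(continued).}
For $0<|\beta|<1$ the added regressors are $1$, $\beta^t$ and $\beta^{T-t}$. For $\beta=1$ they are $1$, $t$ and $t^2$. Under Assumption~\ref{as:inn}, and uniformly over $|\beta|\le1$, the set $\{bX_T:b\in\cC_\gamma\}$ has diameter $O_p(T^{-1/2})$, and its conditional probability of covering $\beta X_T$ converges in probability to $1-\gamma$.

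\begin{remark}
\citet{bhs2021} condition on a window $X_{T_P},\dots,X_T$. To do the same, compute $\cC_\gamma$ from the observations up to time $n=T_P+p-1\le T$. By the Markov property, their distribution given the window equals their distribution given $S_n$. If $n\to\infty$, Theorem~\ref{thm:region} therefore holds given the whole window, with $n$ in place of $T$. No gap between the two subsamples is needed.
\end{remark}

\begin{remark}
Assumption~\ref{as:inn}(b) cannot simply be dropped. In Example~\ref{ex:ar} with $\beta=1/3$ and $\varepsilon_t=\pm1$, the value of $X_T$ determines the sample. The conditional coverage of any non-randomized region is then zero or one.
\end{remark}

\subsection{Interval Construction}

Averaging \eqref{eq:model} over $t$ gives
\begin{equation}\label{eq:avg}
\psi_{T+1}=e'\bar X+e'\theta_0(S_T-\bar S)-e'\bar\varepsilon,\qquad\bar\varepsilon=T^{-1}\sum_{t=1}^T\varepsilon_t.
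\end{equation}
Theorem~\ref{thm:region} takes care of $\theta_0$. The remaining unknown, $e'\bar\varepsilon$, is correlated with $S_T$. Its population regression coefficient on $S_T$ is
\[
b(\theta,\Sigma)=\Big(\sum_{j<T}A_\theta^jB\Sigma B'(A_\theta')^j\Big)^{-1}\frac1T\sum_{j<T}A_\theta^jB\Sigma e .
\]
We therefore define
\[
\tilde\psi(\theta)=e'\bar X+e'\theta(S_T-\bar S)-b(\theta,\hat\Sigma)'(S_T-S_0)
\]
and, for positive $\gamma_1,\gamma_2$ with $\gamma_1+\gamma_2=\gamma$,
\[
I_\gamma^{INV}=\bigcup_{\theta\in\cC_{\gamma_1}}\Big[\tilde\psi(\theta)\pm\frac{\hat\sigma(z_{\gamma_2}+\delta)}{\sqrt T}\Big].
\]
The conditional interval is
\begin{equation}\label{eq:I}
I_\gamma^{CON}=\begin{cases}I_\gamma^{STA}&\text{if }\rho(\hat\theta)\le1-1/\log T,\\[2pt]
\text{the convex hull of }I_\gamma^{STA}\cup I_\gamma^{INV}&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}[Conditional Coverage and Length of the Interval]\label{thm:interval}
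Fix $\kappa,\delta\ge0$ and $\gamma\in(0,1)$, and let Assumptions~\ref{as:inn} to~\ref{as:drift} hold.
\begin{enumerate}
\item (Coverage) $I_\gamma^{CON}$ is conditionally valid at level $1-\gamma$ over $\cP_T(\kappa,\delta)$.
\item (Length) $I_\gamma^{CON}$ has root-$T$ length over $\cP_T(\kappa,\delta)$.
\item (Equivalence) $\PP[I_\gamma^{CON}=I_\gamma^{STA}]\to1$ uniformly over the models in $\cP_T(\kappa,\delta)$ with $\rho(\theta_0)\le1-2/\log T$.
\end{enumerate}
\end{theorem}

\section{Explosive Roots and Drift}\label{sec:imp}

The interval \eqref{eq:I} uses the bounds $\kappa$ and $\delta$. We now show that the length of every conditionally valid interval has to reflect them. For $\lambda\ge0$, let $\PP_\lambda$ denote the Gaussian model with $\Sigma=I$, $\nu=0$, $S_0=0$, $\Phi_1=\beta ee'$ and $\Phi_2=\dots=\Phi_p=0$, where $\beta=1-\lambda/T$. For large $T$ it belongs to $\cP_T(0,0)$. The process $Y_t=e'X_t$ is then an AR(1), and $\psi_{T+1}=\beta Y_T$.

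\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $0<\gamma<1/2$.
\begin{enumerate}
\item (Explosive Roots) If $I_T$ is conditionally valid at level $1-\gamma$ over $\cP_T(\kappa,0)$ and $0<\lambda<\kappa$, then
\[
\liminf_{T\to\infty}\PP_\lambda\big[\beta Y_T\in I_T\text{ and }\beta^{-1}Y_T\in I_T\big]\ge1-2\gamma .
\]
Consequently, with $\mathcal N$ standard normal, for every $R>0$,
\[
\liminf_{T\to\infty}\PP_\lambda\big[\sqrt T|I_T|>R\big]\ge1-2\gamma-\PP\big[\sqrt{2\lambda\{1-\exp(-2\lambda)\}}\;|\mathcal N|\le R\big].
\]
\item (Drift) If $I_T$ is conditionally valid at level $1-\gamma$ over $\cP_T(0,\delta)$, then
\[
\liminf_{T\to\infty}\PP_0\big[\sqrt T|I_T|\ge2\delta\big]\ge1-2\gamma .
\]
\end{enumerate}
Both statements also hold along any subsequence on which the validity assumption holds.
\end{theorem}

Since $\beta<1<\beta^{-1}$, the interval in the first statement contains the no-change forecast $Y_T$ with asymptotic probability at least $1-2\gamma$. This is so however strong the mean reversion $\lambda<\kappa$ is.

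\begin{remark}
The restriction on the drift is a cost of conditioning. By \eqref{eq:tight} below, $(\hat\psi-\psi_{T+1})/\hat s=O_p(1)$ uniformly over $\cP_T(\kappa)$. With a large enough fixed critical value, the standard interval is thus unconditionally valid for every drift, and it has root-$T$ length over $\cP_T(0,0)$. With a critical value that diverges arbitrarily slowly, it is conditionally valid for every drift. It is exactly the root-$T$ rate that is lost.
\end{remark}

\section{Conclusion}\label{sec:con}

Within the autoregressions of Assumptions~\ref{as:inn} to~\ref{as:drift}, conditional inference at the parametric rate needs neither weak dependence nor knowledge of the order of integration. It does need bounds of order $1/T$ on explosiveness and $1/\sqrt T$ on drift. The reason is that, given its end point, a Gaussian path does not distinguish a root from its reciprocal, or one drift of a random walk from another.

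Near the unit circle our interval involves a projection and a Bonferroni step. It may therefore be conservative, and we make no claim about the optimal constant in its length. Computing it requires a search over $d^2p$ coefficients. Moving average components and conditional heteroskedasticity are not covered.

\appendix

\section{Lemmas and Proofs of Theorems}\label{app:A}

Positive constants $c,C$ may change from line to line. They depend only on $d,p,M,\kappa,\delta$, and on the order $m$ of a recurrence where one appears. A subscript $\eta$ allows dependence on $\eta$ as well. All models belong to $\cP_T(\kappa)$. We write $A,G_n,\Pi,Q$ for the quantities at $\theta_0$, and suppress the dependence of the model on $T$. By Markov's inequality, events whose probability tends to zero have conditional probability $o_p(1)$; we use this without comment.

Let $\eps$ be the $T\times d$ matrix with rows $\varepsilon_t'$, and let $\xi=(\xi_1',\dots,\xi_T')'$. Then $S_T=\EE S_T+\cA\xi$, where $\cA$ has $t$th block $A^{T-t}B\Sigma^{1/2}$. Let $P$ be the orthogonal projection onto the row space of $\cA$,
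\[
\mathcal R=\big\{\big(\Sigma^{1/2}B'(A')^{T-t}a\big)_{t=1}^T:\ a\in\R^k\big\}.
\]
Conditioning on $S_T$ is the same as conditioning on $P\xi$. Put $\sigma^2=e'\Sigma e$, and let $u\in\R^{dT}$ be the unit vector with blocks $u_t=\Sigma^{1/2}e/(\sigma\sqrt T)$. Define
\[
\Zc=(\Z-\EE\Z)(TG_T)^{-1/2},\quad U=\Zc'Q\eps,\quad H=\Zc'Q\Zc,\quad N=u'(I-P)\xi,
\]
and $\cT=(U,H,N)$. Since $\operatorname{Var}(S_t)\le MG_T$ for $t\le T$, and $\Zc'\eps$ is a sum of martingale differences,
\begin{equation}\label{eq:mom}
\EE\|\Zc\|^2+\EE\|\Zc'\eps\|^2+\EE\|\Pi\eps\|^2\le C .
\end{equation}

Let $\cE_m$ be the union of the spaces $V(\pi)$ over all $\pi$ of formal degree $m$. Formal degrees add under multiplication, and $V(\pi)\subset V(\pi\tilde\pi)$. Hence $\cE_m+\cE_n\subset\cE_{m+n}$.

Put $t^*=\min(t,T+1-t)$. A sequence of subspaces of $\R^T$ or $(\R^d)^T$ is called
\begin{align*}
&\text{\emph{localized}}&&\text{if}\quad\lim_{n\to\infty}\limsup_{T\to\infty}\sup_v\sum_{t^*>n}\|v_t\|^2=0,\\
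&\text{\emph{flat}}&&\text{if}\quad\lim_{T\to\infty}\sup_v\max_t\|v_t\|=0,
\end{align*}
where $v$ runs over the unit vectors of the subspace. A localized and a flat sequence are asymptotically orthogonal. The projection onto their sum therefore differs from the sum of their projections by $o(1)$ in operator norm.

\subsection{Lemmas}

\begin{lemma}\label{lem:inv}
The columns of $\EE\Z$ lie in $V(\pi_{\theta_0})$. The matrices $Q\Z$ and $Q\eps$ are linear functions of $(I-P)\xi$ that do not involve $\nu$ or $S_0$.
\end{lemma}

\begin{lemma}\label{lem:gram}
Let $\theta,\theta_0\in\Theta_T(\kappa)$ and $T\ge k$.
\begin{enumerate}[(i)]
\item For $k\le n\le n'\le T$, we have $cI\le G_n(\theta)\le G_{n'}(\theta)\le C(n'/n)^CG_n(\theta)$.
\item If $\|\theta-\theta_0\|_{\theta_0}\le r$ and $r\ge1$, then $cr^{-C}G_T(\theta_0)\le G_T(\theta)\le Cr^CG_T(\theta_0)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rec}
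\begin{enumerate}[(i)]
\item For $v\in\cE_m$ and $\ell\ge1$ there is a unit vector $\alpha\in\R^{m+1}$ with $\sum_{j=0}^m\alpha_jv_{t-j\ell}=0$ for $m\ell<t\le T$.
\item For $v\in\cE_m$ and $y_1,\dots,y_T\ge0$, we have $\sum_tv_t^2y_t\le C\|v\|^2\sup_{n\ge1}n^{-1}\sum_{t^*\le n}y_t$.
\item Let $\pi_T$ have formal degree $m$ and converge to a nonzero polynomial. For large $T$ there is a factorization $\pi_T=\pi_{1T}\pi_{2T}$ into coprime real polynomials such that $V(\pi_{1T})$ is localized, $V(\pi_{2T})$ is flat, and $V(\pi_T)=V(\pi_{1T})\oplus V(\pi_{2T})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sep}
\begin{enumerate}[(i)]
\item Fix $m$ and $\eta>0$. For all large $T$ and all models, with probability at least $1-\eta$,
\[
\|\Zc a-v\|\ge c_\eta\|a\|\qquad\text{for all }a\in\R^k,\ v\in\cE_m .
\]
\item Uniformly over $\cP_T(\kappa)$, the matrices $U$, $H$, $H^{-1}$ and $\eps'\eps-T\hat\Sigma$ are $O_p(1)$. Moreover $\hat\Sigma-\Sigma=o_p(1)$ and $W(\theta_0)=\tr(\Sigma^{-1}U'H^{-1}U)+o_p(1)$.
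\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $\omega(\theta)=\sup\{\|v'\eps\|:v\in V(\pi_\theta\pi_{\theta_0}),\ \|v\|\le1\}$. For $T>4K$,
\[
\EE\sup_{\theta\in\Theta_T(\kappa)}\frac{\omega(\theta)}{(1+\|\theta-\theta_0\|_{\theta_0})^{1/2}}\le C .
\]
\end{lemma}

\begin{lemma}\label{lem:power}
For all $q,\eta>0$ there is an $r_0$ with the following property. For all large $T$ and all models, with probability at least $1-\eta$, every $\theta\in\Theta_T(\kappa)$ with $\|\theta-\theta_0\|_{\theta_0}\ge r_0$ satisfies $W(\theta)>q$.
\end{lemma}

\begin{lemma}\label{lem:cond}
Every sequence or subsequence of models has a further subsequence along which the following hold.
\begin{enumerate}[(i)]
\item $\Sigma\to\Sigma_\infty$, and the version of $\cT$ computed from Gaussian $\xi$ converges in distribution to some $\cT_\infty=(U_\infty,H_\infty,N_\infty)$.
\item $\max_t\|(Pu)_t\|\to0$.
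\item Under the actual innovations, $\EE[g(\cT)\,|\,S_T]\pto\EE g(\cT_\infty)$ for every bounded Lipschitz function $g$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:atom}
In Lemma~\ref{lem:cond}, $H_\infty$ is almost surely positive definite, and the distribution of $W_\infty=\tr(\Sigma_\infty^{-1}U_\infty'H_\infty^{-1}U_\infty)$ has no atoms.
\end{lemma}

\subsection{Proofs of Theorems}

Theorem~\ref{thm:main} is deduced from Theorems~\ref{thm:interval} and~\ref{thm:lower}, whose proofs do not use it.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
If both sequences are bounded, apply Theorem~\ref{thm:interval} with their suprema.

Otherwise one of them tends to infinity along a subsequence. Along it, a conditionally valid $I_T$ satisfies either the first conclusion of Theorem~\ref{thm:lower} for every $\lambda$, or the second for every $\delta$. For every $R$ there are then infinitely many $T$, with corresponding models in $\cP_T(0,0)$, for which $\PP[\sqrt T|I_T|>R]\ge(1-2\gamma)/2$. Choose such sample sizes $T_1<T_2<\cdots$ for $R=1,2,\dots$. Along the resulting sequence of models, $\sqrt T|I_T|$ is not $O_p(1)$.
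\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:region}]
Consider the first statement. The statistic $W(\theta_0)$ is a function of $(Q\Z,Q\eps)$, and so of $(I-P)\xi$ by Lemma~\ref{lem:inv}. For Gaussian $\xi$ it is independent of $S_T$, and its distribution is free of $\nu$ and $S_0$. For $d=1$ it is also scale invariant, so $q_{T,\gamma}(\theta_0,\hat\Sigma)$ is its exact quantile.

For the second statement it suffices to work along a subsequence from Lemma~\ref{lem:cond}. Let $F$ be the distribution function of $W_\infty$, which is continuous by Lemma~\ref{lem:atom}. Lemmas~\ref{lem:sep}(ii) and~\ref{lem:cond}(iii) and the continuous mapping theorem give
\begin{equation}\label{eq:condF}
\PP[W(\theta_0)\le x\,|\,S_T]\pto F(x)\qquad\text{for every }x.
\end{equation}

It remains to control the critical value. For given $\xi$, the entries of $U$ and $H$ are quadratic polynomials in the entries of $\Sigma^{1/2}$. Their coefficients are $O_p(1)$, by the calculation behind \eqref{eq:mom}. Let $\Sigma_T^\dagger\to\Sigma_\infty$ be any non-random sequence. By Lemma~\ref{lem:sep}(ii) with $2M$ in place of $M$, the distribution function of $W(\theta_0)$ under $N(0,\Sigma_T^\dagger)$ innovations then converges to $F$. The convergence is uniform because $F$ is continuous. Hence $F(q_{T,\gamma}(\theta_0,\Sigma_T^\dagger))\to1-\gamma$.

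As $\Sigma_T^\dagger$ was arbitrary and $\hat\Sigma\pto\Sigma_\infty$, we obtain $F(q_{T,\gamma}(\theta_0,\hat\Sigma))\pto1-\gamma$. For small $\eta$, choose $x_\pm$ with $F(x_\pm)=1-\gamma\pm\eta$. The critical value lies in $[x_-,x_+]$ with probability tending to one. Apply \eqref{eq:condF} at $x_\pm$ and let $\eta\to0$.

For the third statement, use Lemma~\ref{lem:sep}(ii) with $2M$ once more. It shows that, for large $T$, the quantile $q_{T,\gamma}(\theta,\Sigma)$ is bounded over $\theta\in\Theta_T(\kappa)$ and $(2M)^{-1}I\le\Sigma\le2MI$. The estimator $\hat\Sigma$ is in this range with probability tending to one, and Lemma~\ref{lem:power} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:interval}]
\emph{Step 1: the mean path.} Let $\mu_S=(\mu',\dots,\mu')'\in\R^k$. Then
\begin{equation}\label{eq:mean}
\EE S_t-\mu_S=A^t(S_0-\mu_S)+\sum_{j<t}A^jB\tau .
\end{equation}
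The matrix $(B,AB,\dots,A^{p-1}B)$ is block triangular, with identity blocks on the diagonal, and has a bounded inverse. So any bounded change of the state can be produced by a bounded change of $p$ consecutive innovations. Apply this to $A^p(S_0-\mu_S)$ at dates $1,\dots,p$, and to $\mu_S-S_0$ at the last $p$ dates. This gives
\begin{equation}\label{eq:w}
S_T-S_0=\cA(\xi+w+w^\tau).
\end{equation}
Here $\|w\|\le C$ and $w_t=0$ for $t^*>p$, while $w^\tau_t=\Sigma^{-1/2}\tau$, so that $\|w^\tau\|\le\delta$. The same representation of \eqref{eq:mean} at intermediate dates, together with $G_T\ge cI$ for $t<p$, gives
\begin{equation}\label{eq:state}
\EE\big\|G_T^{-1/2}(S_t-\mu_S)\big\|^2\le C,\qquad0\le t\le T.
\end{equation}

\emph{Step 2: least squares.} The matrix $\eps'\eps-T\hat\Sigma$ is the explained sum of squares in the regression of $\eps$ on a constant and $\Z$. By Lemma~\ref{lem:sep}(ii) and the Cauchy--Schwarz inequality,
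\begin{equation}\label{eq:tight}
(\hat\psi-\psi_{T+1})/\hat s=O_p(1),\qquad(\hat\theta-\theta_0)\hat H^{1/2}=O_p(1).
\end{equation}
This does not use Assumption~\ref{as:drift}. Since $V(\pi_{\theta_0})$ contains the constants, we have $\hat H\ge\Z'Q\Z=TG_T^{1/2}HG_T^{1/2}$. Thus $\hat\theta-\theta_0=O_p(T^{-1/2})$, and $\hat s=O_p(T^{-1/2})$ by \eqref{eq:state}.

On bounded sets of $k\times k$ matrices the spectral radius is H\"older continuous with exponent $1/k$ \citep{elsner1985}. Hence $\rho(\hat\theta)-\rho(\theta_0)=o_p(1/\log T)$. This proves the third statement.

\emph{Step 3: length.} Write $G=G_T(\theta)$. The vector $\sqrt T\,G^{1/2}b(\theta,\Sigma)$ equals
\[
\Big(\sum_{j<T}G^{-1/2}A_\theta^jB\Sigma B'(A_\theta')^jG^{-1/2}\Big)^{-1}\Big(T^{-1/2}\sum_{j<T}G^{-1/2}A_\theta^jB\Big)\Sigma e .
\]
The matrix being inverted is a linear, order preserving function of $\Sigma$ that maps $I_d$ to $I_k$. The second factor has operator norm at most one. The vector is therefore bounded and Lipschitz on $(2M)^{-1}I\le\Sigma\le2MI$, uniformly in $\theta$.

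Let $r=1+\sup_{\theta\in\cC_{\gamma_1}}\|\theta-\theta_0\|_{\theta_0}$, which is $O_p(1)$ by Theorem~\ref{thm:region}. By \eqref{eq:avg} and Lemma~\ref{lem:gram}(ii), with probability tending to one, all $\theta\in\cC_{\gamma_1}$ satisfy
\[
\sqrt T\,|\tilde\psi(\theta)-\psi_{T+1}|\le\sqrt T\|\bar\varepsilon\|+r\big\|G_T^{-1/2}(S_T-\bar S)\big\|+Cr^C\big\|G_T^{-1/2}(S_T-S_0)\big\| .
\]
The right side is $O_p(1)$ by \eqref{eq:state}. With Step 2, all of $I_\gamma^{STA}\cup I_\gamma^{INV}$ lies within $O_p(T^{-1/2})$ of $\psi_{T+1}$. This proves the second statement.

For the first statement we may work along a subsequence from Lemma~\ref{lem:cond} on which one of the following two cases holds throughout.

\emph{Step 4: coverage when $\rho(\theta_0)>1-1/(2\log T)$.} By Step 2, $I_\gamma^{CON}\supset I_\gamma^{INV}$ with probability tending to one. We have $\sqrt T e'\bar\varepsilon=\sigma u'\xi$ and $\sqrt T\,b(\theta_0,\Sigma)'\cA=\sigma u'P$. Now \eqref{eq:avg}, \eqref{eq:w}, \eqref{eq:state} and the Lipschitz property in Step 3 give
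\[
\sqrt T\big(\tilde\psi(\theta_0)-\psi_{T+1}\big)/\hat\sigma=N-u'Pw-u'Pw^\tau+o_p(1).
\]
Here $u'Pw\to0$ by Lemma~\ref{lem:cond}(ii), and $|u'Pw^\tau|\le\delta$. The variable $N_\infty$ is centered normal with variance at most one. By Lemma~\ref{lem:cond}(iii), the interval centered at $\tilde\psi(\theta_0)$ misses $\psi_{T+1}$ with conditional probability at most $\gamma_2+o_p(1)$. By Theorem~\ref{thm:region}, the event $\theta_0\notin\cC_{\gamma_1}$ has conditional probability $\gamma_1+o_p(1)$. Adding the two proves coverage.

\emph{Step 5: coverage when $\rho(\theta_0)\le1-1/(2\log T)$.} It suffices to treat $I_\gamma^{STA}\subset I_\gamma^{CON}$. A Schur decomposition of $A$ gives
\[
\sum_{j\ge0}\|A^j\|\le C\{1-\rho(\theta_0)\}^{-k}=o(\sqrt T).
\]
Since $G_T\ge cI$, this has three consequences. First, $\|Pu\|\le C\|\cA u\|\to0$. Second, $\|(\EE\Z-\mathbf1\mu_S')(TG_T)^{-1/2}\|\to0$ by \eqref{eq:mean}. Third, the map $\xi\mapsto\Zc a$ has operator norm $o(1)$, uniformly over unit vectors $a$.

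The third fact and \eqref{eq:mom} imply $\Pi\Zc=o_p(1)$ and $\Zc'\Zc-\EE\Zc'\Zc=o_p(1)$. So $H_\infty$ is non-random and
\[
(\sigma N,\ Ue)=(\sqrt Te'\bar\varepsilon,\ \Zc'\eps e)+o_p(1).
\]
The right side is a sum of martingale differences whose fourth moments are $O(T^{-2})$. Its conditional covariance matrix converges to $\sigma_\infty^2\operatorname{diag}(1,H_\infty)$, where $\sigma_\infty^2=e'\Sigma_\infty e$. By the martingale central limit theorem, $(\sigma_\infty N_\infty,U_\infty e)$ is centered normal with that covariance matrix.

Let $y=G_T^{-1/2}(S_T-\mu_S)$, which is a function of $S_T$ and is $O_p(1)$. The same three facts give $G_T^{-1/2}(\bar S-\mu_S)=o_p(1)$ and
\[
\frac{\hat\psi-\psi_{T+1}}{\hat s}=\frac{\sigma_\infty N+y'H_\infty^{-1}Ue}{\sigma_\infty(1+y'H_\infty^{-1}y)^{1/2}}+o_p(1).
\]
We use Lemma 4 of \citet{bhs2021}. It states that if the conditional law of $Z_T$ converges in probability to the law of $Z_\infty$, and the weights $w_T=O_p(1)$ are measurable for the conditioning, then the bounded Lipschitz distance between the conditional laws of $w_T'Z_T+o_p(1)$ and $w_T'Z_\infty$ is $o_p(1)$. Here $Z_\infty$ is taken independent of the data. By Lemma~\ref{lem:cond}(iii) it applies with $Z_T=(N,Ue)$, and the second conditional law is $N(0,1)$. The conditional coverage of $I_\gamma^{STA}$ therefore tends to $1-\gamma$.
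\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We begin with a transfer argument. Let $\PP'$ be a sequence of models over which $I_T$ is conditionally valid, with conditional mean $\psi'$. Suppose that $d\PP'/d\PP_\lambda$ is a positive function of $Y_T$, and that its reciprocal is $O_p(1)$ under $\PP_\lambda$. The two models then have the same conditional law given $Y_T$, and $\PP_\lambda$ is contiguous to $\PP'$.

As $Y_T$ is a function of $S_T$, Jensen's inequality shows that $(1-\gamma-\PP'[\psi'\in I_T|Y_T])_+$ tends to zero in $\PP'$-mean. It therefore tends to zero in $\PP_\lambda$-probability. Taking expectations under $\PP_\lambda$ gives
\begin{equation}\label{eq:transfer}
\liminf_{T\to\infty}\PP_\lambda[\psi'\in I_T]\ge1-\gamma .
\end{equation}

For the first statement, obtain $\PP'$ from $\PP_\lambda$ by setting $\Phi_1=\beta^{-1}ee'$ and $\Sigma=I+(\beta^{-2}-1)ee'$. This model is in $\cP_T(\kappa,0)$ for large $T$, and $\psi'=\beta^{-1}Y_T$. The identity
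\[
\sum_{t=1}^T(Y_t-\beta Y_{t-1})^2-\sum_{t=1}^T(\beta Y_t-Y_{t-1})^2=(1-\beta^2)Y_T^2
\]
gives $d\PP'/d\PP_\lambda=\beta^T\exp\{(1-\beta^2)Y_T^2/2\}\ge\beta^T$, and $\beta^T\to\exp(-\lambda)$. Apply \eqref{eq:transfer} to this model and to $\PP_\lambda$ itself, and intersect the two events. The bound on the length follows because $T(\beta^{-1}-\beta)\to2\lambda$, while $Y_T/\sqrt T$ is centered normal with variance tending to $\{1-\exp(-2\lambda)\}/(2\lambda)$.

For the second statement, obtain two models from $\PP_0$ by setting $\nu=\pm\delta e/\sqrt T$. They belong to $\cP_T(0,\delta)$. Their conditional means are $Y_T\pm\delta/\sqrt T$, and their likelihood ratios are $\exp(\pm\delta Y_T/\sqrt T-\delta^2/2)$. Apply \eqref{eq:transfer} to both. None of these arguments changes along a subsequence.
\end{proof}

\section{Additional Proofs}\label{app:B}

\begin{proof}[\bf Proof of Lemma~\ref{lem:inv}]
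Put $x_t=(A')^{T-t}a$. By the Cayley--Hamilton theorem, $\chi^*_{\theta_0}(L)x_t=\chi^*_{\theta_0}(A')x_t=0$. Adding an element of $\mathcal R$ to $\xi$ adds $\Sigma B'x_t$ to $\varepsilon_t$, for some $a$. The coordinates of this sequence lie in $V(\pi_{\theta_0})$, so $Q\eps$ is unchanged.

Now let $s_t=As_{t-1}+B(\nu+\Sigma B'x_t)$ for $1\le t\le T$, with arbitrary $s_0$, $\nu$ and $a$. The adjugate of $I-zA$ has degree at most $k-1$. Hence
\[
\chi_{\theta_0}(L)s_t=\operatorname{adj}(I-LA)\,B(\nu+\Sigma B'x_t),\qquad k\le t\le T .
\]
Applying $(1-L)\chi_{\theta_0}^*(L)$ gives $\pi_{\theta_0}(L)s_t=0$ for $K\le t\le T$. So each coordinate of $(s_{t-1})_{t=1}^T$ lies in $V(\pi_{\theta_0})$.

The case $a=0$ is the claim about $\EE\Z$. The case $\nu=0$, $s_0=0$ shows that $Q\Z$ is unchanged when an element of $\mathcal R$ is added to $\xi$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:gram}]
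(i) The matrix $(B,A_\theta B,\dots,A_\theta^{p-1}B)$ has bounded entries and determinant one. Thus $G_n(\theta)\ge G_p(\theta)\ge cI$.

Let $\ell=\lfloor n/k\rfloor\ge n/(2k)$. The eigenvalues of $A_\theta^\ell$ have modulus at most $\exp(\kappa)$. By the Cayley--Hamilton theorem, $A_\theta^{k\ell}=\sum_{i<k}\alpha_iA_\theta^{i\ell}$ with $|\alpha_i|\le C$. For $n\le j<n+\ell$ this gives $A_\theta^j=\sum_{i<k}\alpha_iA_\theta^{j-(k-i)\ell}$, with all exponents in $[0,n)$. Hence $G_{n+\ell}(\theta)\le CG_n(\theta)$. At most $C\{1+\log(n'/n)\}$ such steps lead from $n$ to $n'$ or beyond.

(ii) Fix $a\in\R^k$. Put $\Delta=\theta-\theta_0$, $h_j=a'A_\theta^jB$ and $h_j^0=a'A^jB$. Since $A_\theta=A+B\Delta$,
\[
h_j-h_j^0=\sum_{i<j}h_{j-1-i}\,\Delta A^iB,\qquad\sum_{i<n}\|\Delta A^iB\|\le r\sqrt{n/T}\quad(n\le T).
\]
Take $n=\lfloor T/(4r^2)\rfloor$. Young's inequality gives $\sum_{j<n}\|h_j-h_j^0\|^2\le\frac14\sum_{j<n}\|h_j\|^2$. Thus $G_n(\theta)$ and $G_n(\theta_0)$ are within a factor 4 of each other. If $n\ge k$, apply (i), noting that $T/n\le8r^2$. If $n<k$, then $T/k<4r^2$, and we apply (i) with $k$ in place of $n$, using $cI\le G_k\le CI$ for both parameters.
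\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:rec}]
(i) Let $v\in V(\pi)$. The product of $\pi(\zeta z)$ over the $\ell$th roots of unity $\zeta$ is a nonzero real polynomial in $z^\ell$, of degree at most $m$ in that variable. It equals $\pi(z)$ times a polynomial of degree at most $m(\ell-1)$. Take $\alpha$ to be its normalized coefficient vector.

(ii) We first prove a discrete version of a pointwise inequality for exponential sums \citep[cf.][]{borwein2000}:
\begin{equation}\label{eq:nik}
v_t^2\le\frac C{t^*}\sum_{|s-t|\le t^*/2}v_s^2 .
\end{equation}
This is trivial for $t^*<4m$. Otherwise let $1\le\ell\le t^*/(2m)$, and shift the relation in (i) so that its largest coefficient multiplies $v_t$. This gives $v_t^2\le m\sum_{0<|j|\le m}v_{t+j\ell}^2$. When we average over $\ell$, each date occurs at most $m$ times, and \eqref{eq:nik} follows.

If $|s-t|\le t^*/2$, then $2s^*/3\le t^*\le2s^*$. Hence $\sum_tv_t^2y_t\le C\sum_sv_s^2\,(s^*)^{-1}\sum_{t^*\le2s^*}y_t$, which proves (ii).

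(iii) Let $\pi_{2T}$ be the monic factor formed by the zeros of $\pi_T$ that converge to the unit circle. Let $\pi_{1T}$ be the cofactor, with the remaining formal degree. Both are real and convergent, and they are coprime for large $T$.

The functions $1/\pi_{1T}$ are uniformly bounded on a fixed annulus around the unit circle. Their Laurent coefficients therefore decay geometrically, uniformly in $T$. Extend a unit vector $v\in V(\pi_{1T})$ by zero to all integers. Then $\pi_{1T}(L)v$ is bounded and supported on $\{1,\dots,m\}\cup\{T+1,\dots,T+m\}$. Inverting the filter shows that $|v_t|$ decays geometrically in $t^*$. So $V(\pi_{1T})$ is localized.

Suppose that $V(\pi_{2T})$ is not flat. Along a subsequence, take unit vectors with one entry bounded away from zero, move that entry to the origin, and pass to a pointwise limit. The limit is a nonzero square summable solution, on a half-line or on the whole line, of a recurrence whose characteristic roots all have modulus one. Such a solution is an exponential polynomial with bases of modulus one, and it cannot tend to zero unless it vanishes. This is a contradiction.

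Both spaces lie in $V(\pi_T)$, they intersect trivially for large $T$, and their dimensions add up to $m$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sep}]
(i) Lemma~\ref{lem:rec}(i) reduces the problem to a compact family of filters. To these we apply a block small-ball argument in the manner of \citet{simchowitz2018}.

Fix an integer $J$ and let $\ell=\lfloor T/\{J(m+3)\}\rfloor$, with $T$ so large that $\ell\ge k$. For unit vectors $a\in\R^k$ and $\alpha\in\R^{m+1}$ define
\[
y_t=\sum_{j=0}^m\alpha_j(\Zc a)_{t-j\ell}=\sum_{i=0}^{t-2}g_i\,\xi_{t-1-i},\qquad m\ell<t\le T .
\]
Here $g_i=\sum_j\alpha_jh_{i-j\ell}$, where $h_i=a'(TG_T)^{-1/2}A^iB\Sigma^{1/2}$ for $i\ge0$ and $h_i=0$ otherwise.

Let $g^{(j)}$ and $h^{(j)}$ collect the terms with $j\ell\le i<(j+1)\ell$, so that $g^{(j)}=\sum_{i\le j}\alpha_ih^{(j-i)}$. By Lemma~\ref{lem:gram}(i), $\|h^{(j)}\|\le C\|h^{(0)}\|$ for $j\le m$, and $\|h^{(0)}\|^2\ge cJ^{-C}/T$. Therefore
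\[
|\alpha_j|\,\|h^{(0)}\|\le\|g^{(j)}\|+C\|h^{(0)}\|\sum_{i<j}|\alpha_i| .
\]
Induction on $j$, together with $\|\alpha\|=1$, yields
\begin{equation}\label{eq:g}
\sum_{i<(m+1)\ell}\|g_i\|^2\ge cJ^{-C}/T .
\end{equation}

Form $J$ consecutive blocks of $(m+3)\ell$ dates. In each block, consider the sum of $y_t^2$ over its last $\ell$ dates. Given the innovations of the earlier blocks, this sum is the squared norm of an affine function of the innovations in the current block. Its conditional mean is at least $cJ^{-C}$, by \eqref{eq:g}. By Assumption~\ref{as:inn}(a), its conditional second moment is at most $C$ times the square of that mean. The Paley--Zygmund inequality, applied block by block, gives
\[
\PP\big[\|y\|\le cJ^{-C}\big]\le(1-c_0)^J,
\]
where $c_0>0$ does not depend on $J$.

On the event $\|\Zc\|\le J$, the map $(a,\alpha)\mapsto y$ is Lipschitz with constant $CJ$. Take a sufficiently fine net with $CJ^C$ points, and use \eqref{eq:mom}. We find that $\inf_{a,\alpha}\|y\|\ge cJ^{-C}$ outside an event of probability $CJ^{-2}+CJ^C(1-c_0)^J$. Choose $J$ to make this less than $\eta$. Finally, given $v\in\cE_m$, take $\alpha$ from Lemma~\ref{lem:rec}(i). Then $\|y\|\le\sqrt{m+1}\,\|\Zc a-v\|$. Since $\cE_m$ is closed under scaling, (i) follows.

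(ii) By \eqref{eq:mom}, $H$ and $U=\Zc'\eps-\Zc'\Pi\eps$ are $O_p(1)$. Part (i) with $m=K$ gives $H^{-1}=O_p(1)$. By Lemma~\ref{lem:inv}, and because the regressions are nested,
\[
\eps'\eps-\eps'\Pi\eps-U'H^{-1}U=T\tilde\Sigma_{\theta_0}\le T\hat\Sigma\le\eps'\eps,\qquad W(\theta_0)=\tr(\tilde\Sigma_{\theta_0}^{-1}U'H^{-1}U).
\]
The remaining claims follow from $\eps'\eps/T-\Sigma=o_p(1)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:noise}]
We first show that the spaces vary continuously in the information norm. Let $\Delta=\vartheta-\theta$, and suppose that $s=\|\Delta\|_\theta$ is at most a small constant. Work with power series modulo $z^T$, normed by the sum $\|\cdot\|_1$ of the absolute coefficients. We have
\[
\chi_\vartheta=\chi_\theta\,g,\qquad g(z)=\det\Big(I_d-\sum_{j\ge0}z^{j+1}\Delta A_\theta^jB\Big),\qquad\sum_{j<T}\|\Delta A_\theta^jB\|\le s .
\]
The norm is submultiplicative, so $\|g-1\|_1\le Cs$ and $\|g^{-1}-1\|_1\le Cs$.

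Identify $v\in\R^T$ with $\sum_tv_tz^{t-1}$. Then $v\in V(\pi)$ if and only if $\pi v$, modulo $z^T$, has degree less than the formal degree of $\pi$. So for any nonzero polynomial $\phi$, multiplication by $g^{-1}$ maps $V(\chi_\theta\phi)$ into $V(\chi_\vartheta\phi)$. By Young's inequality it moves $v$ by at most $Cs\|v\|$. Reversing time reverses the coefficients of $\pi$ and turns $\chi^*$ into $\chi$. The same argument therefore also replaces $\chi^*_\theta$ by $\chi^*_\vartheta$. In total,
\begin{equation}\label{eq:lip}
\operatorname{dist}\big(v,V(\pi_\vartheta\pi_{\theta_0})\big)\le Cs\|v\|\qquad\text{for }v\in V(\pi_\theta\pi_{\theta_0}).
\end{equation}

For $r\ge1$, let $\mathcal U_r$ be the union of the unit balls of the spaces $V(\pi_\theta\pi_{\theta_0})$ over $\theta\in\Theta_T(\kappa)$ with $\|\theta-\theta_0\|_{\theta_0}\le r$. For $0<\eta\le1$, cover this set of parameters by a net of mesh $c\eta r^{-C}$ in the norm $\|\cdot\|_{\theta_0}$. At each point of the net, cover the corresponding $2K$-dimensional ball. By Lemma~\ref{lem:gram}(ii) and \eqref{eq:lip}, $\mathcal U_r$ is covered by $(Cr/\eta)^C$ balls of radius $\eta$.

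Let $\Lambda=\sup_nn^{-1}\sum_{t^*\le n}\|\varepsilon_t\|^2$. Sample means form a reverse martingale, so Doob's inequality and the fourth moment bound give $\EE\Lambda\le C$. The difference of two vectors $v,\tilde v\in\mathcal U_r$ lies in $\cE_{4K}$. By Lemma~\ref{lem:rec}(ii),
\[
\sum_t(v_t-\tilde v_t)^2\|\varepsilon_t\|^2\le C\Lambda\|v-\tilde v\|^2 .
\]
Attach independent random signs to the $\varepsilon_t$. Given $\eps$, each coordinate of the signed version of $v\mapsto v'\eps$ is then sub-Gaussian for the metric $C\sqrt\Lambda\,\|v-\tilde v\|$. Symmetrization and Dudley's entropy bound \citep[Lemma 2.3.6 and Corollary 2.2.8]{vw1996} give
\[
\EE\sup_{v\in\mathcal U_r}\|v'\eps\|\le C\,\EE\sqrt\Lambda\int_0^1\sqrt{\log(Cr/\eta)}\,d\eta\le C\sqrt{\log(2r)} .
\]
Taking $r=2^j$, the expectation in the lemma is at most $C\sum_{j\ge0}2^{-j/2}\sqrt{j+1}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:power}]
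Work on the event on which Lemma~\ref{lem:sep}(i) holds with $m=2K$, the supremum in Lemma~\ref{lem:noise} and the norms $\|\Zc\|$ and $\|\Zc'\eps\|$ are at most $C_\eta$, and $\eps'\eps/T\le2MI$. With suitable constants, it has probability at least $1-\eta$ for large $T$.

Let $\Delta=\theta-\theta_0\neq0$ and $D=(TG_T)^{1/2}\Delta'$, so that $r=\|\Delta\|_{\theta_0}=\|D\|$. Write
\[
\mathbf Y=Q_\theta\Z\Delta'=\Zc D+\mathbf R,\qquad\mathbf R=(\EE\Z)\Delta'-\Pi_\theta\Z\Delta' .
\]
By Lemma~\ref{lem:inv}, the columns of $\mathbf R$ lie in $V(\pi_\theta\pi_{\theta_0})$. Hence $\|\mathbf Y\|\ge c_\eta r$, and $\|\mathbf R\|\le\|\mathbf Y\|+C_\eta r\le C_\eta\|\mathbf Y\|$. With the trace inner product,
\[
|\langle\mathbf Y,\eps\rangle|\le r\|\Zc'\eps\|+\sqrt d\,\|\mathbf R\|\,\omega(\theta)\le C_\eta(1+r)^{1/2}\|\mathbf Y\| .
\]

We may assume that $W(\theta)$ is finite. The matrix $Q_\theta\Z(\tilde\theta_\theta-\theta)'$ is the projection of $\eps-\mathbf Y$ onto the column space of $Q_\theta\Z$. That space contains the columns of $\mathbf Y$. Also $\tilde\Sigma_\theta\le\eps'\eps/T\le2MI$. Therefore
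\[
\sqrt{2M\,W(\theta)}\ge\frac{|\langle\mathbf Y,\eps-\mathbf Y\rangle|}{\|\mathbf Y\|}\ge c_\eta r-C_\eta(1+r)^{1/2},
\]
and the right side tends to infinity with $r$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cond}]
Choose the subsequence so that $\theta_0$, $\Sigma$ and the Gaussian law of $\cT$ converge. This is possible by compactness and Lemma~\ref{lem:sep}(ii), and it gives (i).

\emph{Step 1: splitting.} By Lemma~\ref{lem:rec}(iii), $\Pi=\Pi_1+\Pi_2+o(1)$, where $\Pi_1$ and $\Pi_2$ project onto a localized and a flat space. The same lemma gives a coprime factorization $\chi^*_{\theta_0}=\phi_1\phi_2$, so that $\R^k=\ker\phi_1(A')\oplus\ker\phi_2(A')$. For $a\in\ker\phi_i(A')$, the coordinates of $t\mapsto(A')^{T-t}a$ lie in $V(\phi_i)$. Hence $\mathcal R=\mathcal R_1\oplus\mathcal R_2$, with $\mathcal R_1$ localized and $\mathcal R_2$ flat. The vector $u$ is asymptotically orthogonal to $\mathcal R_1$, which proves (ii).

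Let $Y_i$ be the vector of inner products of $\xi$ with an orthonormal basis of $\mathcal R_i$. Then $Y=(Y_1',Y_2')'=\mathcal J\xi$, where $\mathcal J\mathcal J'\to I_k$. Conditioning on $Y$ is the same as conditioning on $S_T$.

\emph{Step 2: no single date matters for $(\cT,Y_2)$.} We claim that each entry of $(\cT,Y_2)$ has the form $\xi'F\xi+l'\xi$, with $F$ symmetric, where the $d\times d$ blocks $F_{ts}$ and the numbers $\iota_t^2=\sum_s\|F_{ts}\|^2+\|l_t\|^2$ satisfy
\begin{equation}\label{eq:infl}
\max_t\iota_t\to0,\qquad\sum_t\iota_t^2+\sum_t\|F_{tt}\|\le C .
\end{equation}
For $N$ and $Y_2$ this follows from Step 1.

For a unit vector $a$, write $\Zc a=D_a\xi$. Each of the $T$ rows and each of the $T$ column blocks of $D_a$ has norm at most $\sqrt{M/T}$. The same bound holds for the column blocks of $QD_a$. For a unit vector $v$ and any $n$,
\[
\|v'D_a\|\le\sqrt{2nM/T}+\sqrt M\Big(\sum_{t^*>n}v_t^2\Big)^{1/2},
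\]
so $\|\Pi_1D_a\|\to0$. By flatness, the rows of $\Pi_2D_a$ are uniformly $o(1)$. Hence so are the rows of $QD_a$.

The entries of $H$ have matrices $(QD_a)'(QD_{\tilde a})$. The entries of $U$ have matrices $(QD_a)'E$, where $E=I_T\otimes\varsigma'$ and $\varsigma$ is a column of $\Sigma^{1/2}$. All these matrices have bounded norm, and their row and column blocks are uniformly $o(1)$.

For the diagonal, note that the norms of the diagonal blocks of a product $F_1'F_2$ sum to at most $\|F_1\|\|F_2\|$. This deals with $H$. For $U$, write $(QD_a)'E=D_a'E-(\Pi D_a)'(\Pi E)$. The first term has zero diagonal blocks, because $S_{t-1}$ does not involve $\xi_t$. In the second term, $\|\Pi E\|\le C$. After symmetrizing the matrices we have \eqref{eq:infl}.

\emph{Step 3: asymptotic independence.} By \eqref{eq:infl}, the variance of $\sum_t\xi_t'F_{tt}\xi_t$ is at most $C\sum_t\|F_{tt}\|^2\to0$. We may replace this sum by its mean, which does not depend on $f$. What remains is affine in each $\xi_t$, with a slope that is independent of $\xi_t$ and has third absolute moment at most $C\iota_t^3$.

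Replace the $\xi_t$ by Gaussian vectors one at a time, as in \citet{rotar1979} and \citet{mossel2010}. The first two moments agree. By Taylor's formula, the expectation of a test function with three bounded derivatives changes in total by $O(\sum_t\iota_t^3)=o(1)$. For Gaussian $\xi$, the vectors $\cT$ and $Y_2$ are independent by Lemma~\ref{lem:inv}. Under the actual innovations, therefore, $\cT$ converges in distribution to $\cT_\infty$ and is asymptotically independent of $Y_2$.

Next fix $n$, and replace the $\xi_t$ with $t^*\le n$ by independent copies. This changes $(\cT,Y_2)$ by $o(1)$ in mean square, and makes it independent of the replaced variables. Because $\mathcal R_1$ is localized, the original $Y_1$ is a function of those variables, up to a mean square error that vanishes as $T\to\infty$ and then $n\to\infty$. So $Y_1$ is asymptotically independent of $(\cT,Y_2)$. Consequently $\cT$ and $Y$ are independent under every limit point of their joint law.

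\emph{Step 4: from joint to conditional convergence.} This passage requires an equicontinuity property \citep[cf.][]{sweeting1989}, which we obtain from Lemma~\ref{lem:inv}. Let $|g|\le1$, and define the signed measure
\[
\zeta_T(dy)=\EE\big[\{g(\cT)-\EE g(\cT_\infty)\}\,1\{Y\in dy\}\big].
\]
Its total variation is $\|\zeta_T\|_{TV}=\EE\big|\EE[g(\cT)|S_T]-\EE g(\cT_\infty)\big|$.

For $h\in\R^k$, add the vector $x=\mathcal J'(\mathcal J\mathcal J')^{-1}h\in\mathcal R$ to $\xi$. This adds $h$ to $Y$ and leaves $\cT$ unchanged. The squared Hellinger distance is subadditive over products. By Assumption~\ref{as:inn}(b), it is at most $M\|x\|^2\le C\|h\|^2$ between the laws of $\xi$ and $\xi+x$. Therefore
\[
\|\zeta_T(\cdot-h)-\zeta_T\|_{TV}\le C\|h\| .
\]
If $\varphi_s$ is the $N(0,s^2I_k)$ density, it follows that $\|\zeta_T-\zeta_T*\varphi_s\|_{TV}\le Cs$.

For fixed $s$, the density of $\zeta_T*\varphi_s$ is bounded, and it tends to zero pointwise by Step 3. Its tails are uniformly small in $L^1$, because $Y$ is tight. Hence $\|\zeta_T*\varphi_s\|_{TV}\to0$. Letting $s\to0$ proves (iii).
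\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:atom}]
Positive definiteness follows from $H^{-1}=O_p(1)$. For the rest we may take $\xi$ Gaussian, $\nu=0$ and $S_0=0$. Fix $q\ge0$ and set
\[
\mathfrak p_T=\tr\{\Sigma^{-1}U'\operatorname{adj}(H)\,U\}-q\det H .
\]
This is a polynomial in $\xi$ of degree at most $n=2k+2$. It converges in distribution to $(W_\infty-q)\det H_\infty$.

By \citet[Theorem 8]{carbery2001}, a nonzero polynomial $\mathfrak p$ of degree at most $n$ in any number of independent standard normal variables satisfies
\[
\PP\big[|\mathfrak p|\le s(\EE\mathfrak p^2)^{1/2}\big]\le Cns^{1/n},\qquad s>0,
\]
with an absolute constant $C$. If $\EE\mathfrak p_T^2$ does not tend to zero, this bound and the portmanteau theorem show that $\PP[W_\infty=q]=0$.

It remains to exclude $\EE\mathfrak p_T^2\to0$. In that case $W(\theta_0)\pto q$. Take $r_0$ from Lemma~\ref{lem:power}, for the threshold $q+1$ and $\eta=1/2$. The set $\Theta_T(\kappa)$ is connected, through the paths $s\mapsto(s\Phi_1,s^2\Phi_2,\dots,s^p\Phi_p)$ with $0\le s\le1$. It contains $0$ and $(ee',0,\dots,0)$, and hence a point at Euclidean distance at least $1/2$ from $\theta_0$. The continuous function $\vartheta\mapsto\|\theta_0-\vartheta\|_\vartheta$ thus takes the value $0$ and a value of at least $c\sqrt T$. For large $T$, choose $\vartheta\in\Theta_T(\kappa)$ at which it equals $r_0$.

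The Kullback--Leibler divergence of the Gaussian model at $\vartheta$ from the one at $\theta_0$ is
\[
\frac12\sum_{t=1}^T\EE_\vartheta\big\|\Sigma^{-1/2}(\vartheta-\theta_0)S_{t-1}\big\|^2\le Cr_0^2 .
\]
By the data processing inequality, every event $\mathcal B$ satisfies $\PP_\vartheta[\mathcal B]\log(1/\PP_{\theta_0}[\mathcal B])\le Cr_0^2+\log2$. Hence $\PP_\vartheta[W(\theta_0)>q+1]\to0$. But Lemma~\ref{lem:power}, with $\vartheta$ as the true value, shows that this probability is at least $1/2$ for large $T$. This contradiction completes the proof.
\end{proof}

\end{document}
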